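# Log-concave integration from a smooth start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider expectations of bounded functions with respect to a non-normalized log-concave density on $\mathbb R^d$. We assume that a known distribution, the start, is at most $\kappa$ times the target distribution. If the start is Gaussian or uniform on an ellipsoid, then $d+\varepsilon^{-2}$ function values suffice for error $\varepsilon$, up to a factor polylogarithmic in $\kappa d/\varepsilon$. No further assumption on the support, smoothness or conditioning of the target is needed. For $\kappa\ge20\sqrt d$ the bound is optimal up to that factor. It extends to log-concave starts with a smooth potential, with polynomial dependence on a smoothness constant. If the start is Gaussian and subgradients are available, the number of evaluations does not depend on $d$ at all. In contrast, for every small $\varepsilon$ there is a polytope for which the uniform start with $\kappa=3$ requires order $d\,\varepsilon^{-2}/\log^2(1/\varepsilon)$ values.

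## 1 Introduction and results

Bayesian inference and statistical physics lead to integrals of the form
$$
A(f,\rho)=\int f\,\mathrm d\pi_\rho,\qquad \pi_\rho(\mathrm dx)=\frac{\rho(x)\,\mathrm dx}{\int\rho},\tag{1}
$$
where $f$ and $\rho$ can be evaluated but $\int\rho$ is unknown. Throughout, $\|f\|_\infty\le1$ and $\rho\colon\mathbb R^d\to[0,\infty)$ is log-concave with $0<\int\rho<\infty$.

*Error and cost.* The error of a randomized algorithm is its worst-case root mean square error. Its cost is the maximal number of values of $f$ and $\rho$ that it uses. As usual in information-based complexity, computing with known objects and sampling from known distributions are free. The letters $c,C$ denote positive absolute constants, which may change from line to line.

*Tractability.* Mathé and Novak [18] studied (1) on the Euclidean ball. To treat general supports, Rudolf [20] assumed that there is a set $G$ with $\int\rho\le\kappa\operatorname{vol}(G)\inf_G\rho$. This says that the uniform distribution $\nu$ on $G$ satisfies
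$$
\nu\le\kappa\,\pi_\rho .\tag{2}
$$
We call a known distribution $\nu$ with property (2) a *start*. The number $\kappa\ge3$ is known as well. Since it may be huge, Rudolf calls the problem tractable if the cost is polynomial in $d$, $\varepsilon^{-1}$ and $\log\kappa$. With hit-and-run he obtains the cost $d^2(R/r)^2\varepsilon^{-2}$ up to logarithms, where $r$ and $R$ are inner and outer radii of the target.

We ask how the cost really depends on $d$ and $\varepsilon$ in this setting. The answer depends on the shape of the start. For a Gaussian start or a uniform start on an ellipsoid, Theorem 3 gives the cost
$$
d\,\log^C(\kappa d/\varepsilon)+\varepsilon^{-2}\log^C(\kappa/\varepsilon).\tag{3}
$$
The radii have disappeared, and the dimension is paid for only once. More generally, (3) holds with an additional factor $\beta^C$ for the $\beta$-smooth starts defined in Section 3. For a Gaussian start and an oracle that also returns subgradients of $-\log\rho$, Theorem 4 gives the cost
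$$
\varepsilon^{-2}\log^C(\kappa/\varepsilon)\tag{4}
$$
in every dimension. Both theorems also cover sampling and the normalizing constant.

Theorem 5 shows that, with function values alone and $\kappa\ge20\sqrt d$, order $d+\varepsilon^{-2}$ values are necessary for the starts in (3). Theorem 6 shows that (3) fails for general $G$. For all $d$ and $\varepsilon\le1/100$ there is a polytope $G$ for which, already with $\kappa=3$, every algorithm has cost at least
$$
c\,d\,\varepsilon^{-2}/\log^2(1/\varepsilon).\tag{5}
$$

The upper bounds rest on two consequences of (2). First, the target has only about $\log\kappa$ directions of large variance. Second, once these are integrated out, the logarithm of the density ratio between target and smooth start is Lipschitz on most of the space, however rough the target is. We therefore run a Metropolis chain in the many short directions and integrate over the few long ones. Section 2 collects the tools, Section 3 proves the two structural facts, Section 4 contains the algorithm, and Section 5 contains the main theorems.

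The best general methods round a log-concave density with about $d^3$ values [13] and then use about $d^2$ values per sample [11]. Without a condition such as (2), nearly $d^2$ membership queries are needed to sample a convex body [21]. We have not optimized the exponent $C$, so (3) improves on these methods only when $\log(\kappa/\varepsilon)$ is at most a small power of $d$.

With gradients, sampling requires more than polylogarithmically many queries in $d$, even if the potential has Hessian between $I$ and $2I$ and draws from an *unknown* warm distribution are free [23, 24]. The closest earlier upper bound is due to Zou and Wang [24, Theorem 3]. For the same potentials, a known Gaussian start, fixed $\kappa$ and fixed accuracy, they obtain a dimension-independent number of function values. Bound (4) uses subgradients, but it holds for every log-concave target satisfying (2) and is polylogarithmic in $\kappa$.

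Several ingredients are borrowed. Dimension-independent Metropolis chains with Gaussian reference measure appear in [6] and are analysed under Lipschitz conditions in [8]. Splitting off a low-dimensional subspace found from derivatives is the idea of likelihood-informed subspaces [7, 22]. We also use the pseudo-marginal method [2], the proximal kernel [12], and rounding along a sequence of densities [9, 15].

## 2 Log-concave measures and problems of low dimension

A distribution is *isotropic* if it has mean zero and covariance $I$. We use the following known results.

**(F1)** Marginals of log-concave functions are log-concave. A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$, and its fourth central moment is at most $C\sigma^4$. An isotropic log-concave density on $\mathbb R^n$ is at most $2^{8n}n^{n/2}$, and it is at least $2^{-8n}$ on the ball of radius $1/9$ around zero [16, Section 5].

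**(F2)** Let $p$ be log-concave with covariance at most $\lambda I$. If $S_1,S_2,S_3$ partition the space and $\operatorname{dist}(S_1,S_2)\ge t$, then
$$p(S_3)\ge ct\lambda^{-1/2}\min\{p(S_1),p(S_2)\}.$$
A $1$-Lipschitz function deviates from its median by at least $t$ with probability at most $2e^{-ct/\sqrt\lambda}$. These are standard forms [19] of the Kannan–Lovász–Simonovits conjecture, which was recently proved, see [3, 5]. Using the earlier bound [10] instead replaces $\lambda$ by $\lambda\log(2d)$ and adds only powers of $\log(2d)$ to our results.

**(F3)** Let $X,X'$ be independent, with a common density that is a log-concave function times $e^{-|x|^2/(2\eta)}$. If $g$ is $a$-Lipschitz, then $\Pr(|g(X)-g(X')|>1)\le2e^{-1/(4a^2\eta)}$. This is Gaussian concentration for strongly log-concave measures.

**(F4)** For $L\ge1$, the covariance of a log-concave distribution on $\mathbb R^n$ can be estimated within a factor $2$, as a quadratic form, from $C(n+L^2)$ independent samples with failure probability at most $e^{-L}$. This follows from [1], applied to differences of samples padded with $CL^2$ Gaussian coordinates.

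**(F5)** Consider a lazy reversible chain with atom-free stationary distribution $p$, and let $0<s<1/2$. Suppose that the stationary flow out of every set $S$ with $s<p(S)\le1/2$ is at least $\Phi\cdot(p(S)-s)$. If the initial distribution is at most $Mp$, then the total variation distance from $p$ after $T$ steps is at most $M(s+e^{-T\Phi^2/2})$ [14, Corollary 1.6].

**(F6)** Let $q$ be log-concave on $\mathbb R^n$, with $q\ge\Lambda^{-1}\sup q$ on the unit ball and $\int|x|^2\,\mathrm d\pi_q\le\Lambda$. Then $\pi_q$ can be sampled within total variation $\delta$ from a number of values polynomial in $n$ and $\log(\Lambda/\delta)$. This is rounding followed by sampling [11, 15, 16]. The customary hypothesis $q\ge e^{-n}\sup q$ on the ball is obtained by appending $\lceil\log\Lambda\rceil$ dummy coordinates.

**Lemma 1.** *Let $\pi$ be log-concave and $\nu\le\Lambda\pi$. The means and standard deviations of a linear function satisfy $\sigma_\pi\le6\Lambda\sigma_\nu$ and $|m_\pi-m_\nu|\le\sqrt\Lambda\,\sigma_\pi$.*

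*Proof.* By Chebyshev's inequality, an interval of length $4\sigma_\nu$ has $\pi$-probability at least $3/(4\Lambda)$. By (F1) this probability is at most $4\sigma_\nu/\sigma_\pi$. Moreover, the second moment around $m_\pi$ under $\nu$ lies between $(m_\pi-m_\nu)^2$ and $\Lambda\sigma_\pi^2$. ∎

A *ladder* of length $J$ is a sequence of log-concave functions $\rho_0\le\rho_1\le\dots\le\rho_J=\rho$ with $\int\rho_{j+1}\le e\int\rho_j$. We require that $\rho_0$ is known and that each value of $\rho_j$ can be computed from one value of $\rho$.

**Lemma 2.** *Let $h\le\rho$ and $\int\rho\le e^k\int h$ with $k\ge1$. Let $h_s(x)$, $s\ge0$, be known, log-concave in $(x,s)$ and nondecreasing in $s$, with $h_0=h$. Suppose that for known $0<s'\le s''$,*
$$\int h_{s'}\le e\int h,\qquad \pi_\rho(\rho\le h_{s''})\ge1/2 .$$
*Then there is a ladder from $h$ to $\rho$ of length at most $3+2k\log(s''/s')$. In particular, if $h$ is the indicator of a known convex body $G\subset\mathbb R^n$, there is one of length at most $Ck(k+\log n)$.*

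*Proof.* The function $g(s)=\log\big(\int\min\{\rho,h_s\}/\int h\big)$ is concave by (F1). Also $g(0)=0$ and $g\le k$. Hence $g((1+1/k)s)\le g(s)+1$. Take $h$, then the functions $\min\{\rho,h_s\}$ for $s=s'(1+1/k)^i$ until $s\ge s''$, and finally $\rho$.

For the last claim make $G$ isotropic, and take $h_s=e^s\mathbf 1_{(1+s)G}$ and $s'=1/(n+1)$. For every $x$ we have $\rho\ge\sqrt{\rho(x)}$ on $(x+G)/2$. Together with Lemma 1 this gives
$$
\sup\rho\le4^ne^{2k},\qquad\int|x|^2\,\mathrm d\pi_\rho\le Cne^{3k}.\tag{6}
$$
Since $G$ contains the ball of radius $1/9$, we may take $s''=Cne^{2k}$. ∎

A ladder gives an unbiased estimator of $\int\rho$. For each $j$, draw independent points from $\pi_{\rho_{j+1}}$ and accept each with probability $\rho_j/\rho_{j+1}$. The acceptance rate is $\int\rho_j/\int\rho_{j+1}\ge1/e$. Let $N_j$ be the number of draws up to the $M$th acceptance. Then
$$
\widehat Z=\Big(\int\rho_0\Big)\prod_{j<J}\frac{N_j}M
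\quad\text{satisfies}\quad
\mathbb E\widehat Z=\int\rho,\qquad
\frac{\operatorname{Var}\widehat Z}{(\int\rho)^2}\le\Big(1+\frac1M\Big)^J-1.\tag{7}
$$

**Lemma 3.** *Let $h\ge0$ be a known function on $\mathbb R^n$ with $0<\int h<\infty$, and let $L\ge\max\{n,2\}$. Let $q\ge h$ be log-concave with $Z=\int q\le e^L\int h$. With $L^C$ values of $q$ one can simulate, up to total variation $e^{-L}$,*

1. *a point with distribution $\pi_q$;*
2. *a random number $W\in[Z/2,2Z]$ with $\mathbb EW=Z$.*

*Proof.* The least log-concave majorant of $h$ is known and is at most $q$. By (F1) it dominates a multiple of the indicator of an ellipsoid that carries at least an $e^{-Cn^2}$ fraction of its integral. So we may assume that $h$ is the indicator of an isotropic ball, with $k=CL^2$ in Lemma 2. By (6) and (F6), the function $q$ and every member of its ladder can be sampled at polynomial cost. This proves the first claim.

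For the second, use (7) with $M=CJ^3L$, first with exact samples. By Chernoff's bound, all $N_j$ are within a factor $1\pm1/(2J)$ of their means, except on an event of probability at most $e^{-2L}/100$. Outside this event, $\widehat Z\in[Z/2,2Z]$ and at most $5MJ$ points are drawn.

On the exceptional event replace $\widehat Z$ by $Z$. By (7) and the Cauchy–Schwarz inequality, this changes the mean by at most $Ze^{-L}/10$. Replacing the result by $Z/2$ or by $2Z$ with a suitable probability, at most $e^{-L}/5$, restores the mean. This defines $W$.

The algorithm computes $\widehat Z$ from approximate samples and stops after at most $5MJ$ draws. If each sample has accuracy $e^{-L}/(10MJ)$, the output can be coupled to equal $W$ with probability at least $1-e^{-L}$. ∎

## 3 Densities with a smooth start

Let $\beta\ge1$. We call a start *$\beta$-smooth* in either of the following cases.

- It has a density $e^{-V_0}$ and covariance $\Sigma$, where $V_0\colon\mathbb R^d\to\mathbb R$ is convex and $V_0(x)-\frac\beta2x^T\Sigma^{-1}x$ is concave.
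- It is uniform on a convex body $G$, and the distribution proportional to $\exp(-\|x\|_G^2/2)$ is of the first kind. Here $\|\cdot\|_G$ is the gauge with respect to an interior point, which we take as the origin.

The definition is affine invariant. Gaussians and ellipsoids have $\beta=1$. If $aI\le\nabla^2V_0\le bI$ with $a>0$, then $\beta=b/a$ is admissible by the Brascamp–Lieb inequality.

*Example of a posterior density.* Let $\rho(x)=\exp(-|x|^2/2-V(x))$. Here $V$ is any convex function with $0\le V(x)\le a+x^TAx/2$, for a known number $a$ and a known positive semidefinite matrix $A$. Then $\nu=N(0,(I+A)^{-1})$ satisfies (2) whenever $\log\kappa\ge a+\frac12\log\det(I+A)$.

To treat both kinds of start together, we allow one auxiliary real variable $\tau$ next to $x\in\mathbb R^d$. A pair $(h,\rho)$ of functions of $x$, or of $(x,\tau)$, is in *standard form* with parameter $k\in\mathbb N$ if

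**(a)** $\rho$ is log-concave, $h$ is known, $0\le h\le\rho$ and $\int\rho\le e^k\int h$;

**(b)** the $x$-marginal of $\pi_h$ is isotropic and $\beta$-smooth of the first kind.

For $\lambda\ge1$, a subspace $E\subset\mathbb R^d$ is *$\lambda$-good* for $\rho$ if $\dim E\le k$ and $\operatorname{Var}_{\pi_\rho}\langle x,v\rangle\le\lambda$ for all unit vectors $v\in E^\perp$.

Write $x=u+z$ with $u\in E$ and $z\in E^\perp$. The *fibre* over $z$ is obtained by varying $u$ and, if present, $\tau$. Let $\bar\rho(z)$ and $\bar h(z)$ be the integrals of $\rho$ and $h$ over this fibre, and put
$$
\mu=\pi_{\bar h},\qquad p=\pi_{\bar\rho},\qquad\varphi=\log(\bar\rho/\bar h).
$$
Thus $\varphi\ge0$, $\int e^\varphi\,\mathrm d\mu\le e^k$, and $p$ is proportional to $e^\varphi\mu$.

**Lemma 4.** *Let $(h,\rho)$ be in standard form. Then $\sqrt\varphi$ is $\sqrt{\beta/2}$-Lipschitz. If $E$ is $\lambda$-good, then*
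$$
p\big(\varphi>C\beta\lambda(k+t)^2\big)\le e^{-t},\qquad t\ge0.
$$

*Proof.* By (b), the function $e^{\beta|z|^2/2}\bar h(z)$ is an integral over $u$ of log-convex functions of $z$. Hence it is log-convex. The function $\bar\rho$ is positive, finite and log-concave. It follows that $\varphi(z)-\beta|z|^2/2$ is concave. In particular $\varphi$ is locally Lipschitz, and wherever it is differentiable,
$$
0\le\varphi(z+y)\le\varphi(z)+\langle\nabla\varphi(z),y\rangle+\tfrac\beta2|y|^2 .
$$
As in Glaeser's classical inequality, the choice $y=-\nabla\varphi(z)/\beta$ gives $|\nabla\varphi|^2\le2\beta\varphi$. This proves the first claim.

Markov's inequality gives $\mu(\varphi\le k+1)\ge1/2$. Since $p\ge e^{-k}\mu$, we get $p(\varphi\le k+1)\ge e^{-k}/2$. By (F2), the median of $\sqrt\varphi$ under $p$ is therefore at most $Ck\sqrt{\beta\lambda}$. A second application of (F2) gives the tail bound. ∎

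**Lemma 5.** *Let $(h,\rho)$ be in standard form. Every $k$-dimensional subspace $D\subset\mathbb R^d$ contains a unit vector $v$ with $\operatorname{Var}_{\pi_\rho}\langle x,v\rangle\le Ck$.*

*Proof.* Let $\lambda$ be the least such variance, and let $P_D$ be the projection onto $D$. By isotropy and (a), we have $\pi_\rho(|P_Dx|^2\le2k)\ge e^{-k}/2$. The ball of radius $\sqrt{2k}$ in $D$ has volume at most $C^k$. By (F1), the density of $P_Dx$ is at most $2^{8k}(k/\lambda)^{k/2}$. Comparing these bounds gives $\lambda\le Ck$. ∎

The next reduction uses a homogenization in the spirit of Ball's bodies [4].

**Lemma 6.** *Let $\nu$ be a $\beta$-smooth start, $\delta\in(0,1/2)$ and $k=\lceil\log(5\kappa^2/\delta)\rceil$. After one evaluation, and with probability at least $1-\delta$, sampling from $\pi_\rho$ and computing $\int\rho$ reduce to the same tasks for a pair in standard form with parameter $k$. One value of the new density costs one value of $\rho$. The new density has a ladder with*
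$$h\le\rho_0,\qquad \int\rho_0\le5\int h,\qquad J\le Ck(k+\log(\beta d)).$$
*For a Gaussian start there is no variable $\tau$, we may take $h(x)=e^{-|x|^2/2}$, and $J\le Ck^2$.*

*Proof.* Let $g$ be the density of $\nu$, taken to be zero on the boundary of its support, and let $Z=\int\rho$. Draw $X\sim\nu$. By (2) and Markov's inequality, $\rho(X)/g(X)\in[Z/\kappa,Z/\delta]$ with probability at least $1-\delta$. On this event, dividing $\rho$ by $\delta\rho(X)/(\kappa g(X))$ gives $\rho\ge g$ and $\int\rho\le\kappa^2/\delta$.

For a start of the first kind, take $h=g$ and make it isotropic. By Lemma 1, the subspace $\{0\}$ is $36e^{2k}$-good. Lemma 4 then shows that Lemma 2 applies with $h_s=e^sh$, $s'=1$ and $s''=C\beta k^2e^{2k}$.

For a start of the second kind, rescale so that $\rho\ge1$ in the interior of $G$. Define
$$
\rho^*(x,\tau)=\exp\Big(-\tfrac12\big[\tau\,\rho(x/\tau)^{-1/(d+1)}\big]^2\Big),\qquad\tau>0,
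$$
and $\rho^*=0$ for $\tau\le0$. The bracket is the perspective of a nonnegative convex function, so $\rho^*$ is log-concave. Put $I_d=\int_0^\infty\tau^de^{-\tau^2/2}\,\mathrm d\tau$. Then
$$
\int_0^\infty\rho^*(\tau y,\tau)\,\tau^d\,\mathrm d\tau=I_d\,\rho(y).
$$
Thus $\int\rho^*=I_d\int\rho$, and $x/\tau$ has distribution $\pi_\rho$ under $\pi_{\rho^*}$. Since $\rho\mapsto\rho^*$ is monotone, it maps the ladder of Lemma 2 to a ladder starting at $(\mathbf 1_G)^*$. Now let
$$
h(x,\tau)=\exp\big(-1-\tfrac12(1+\tfrac1d)\|x\|_G^2\big)\;\mathbf 1\{\|x\|_G<\tau<\|x\|_G+d^{-1/2}\}.
$$
On its support $\tau^2\le(1+1/d)\|x\|_G^2+2$, so $h\le(\mathbf 1_G)^*$. From $I_{d+1}=dI_{d-1}$ and $I_d^2\le I_{d-1}I_{d+1}$ we get $I_{d+1}\ge\sqrt d\,I_d$. Therefore
$$
\int h=e^{-1}d^{-1/2}(1+\tfrac1d)^{-d/2}\operatorname{vol}(G)\,I_{d+1}\ge\tfrac15\operatorname{vol}(G)\,I_d .
$$
This gives (a). The $x$-marginal of $h$ is proportional to a dilate of $\exp(-\|x\|_G^2/2)$, so an affine change of $x$ gives (b). ∎

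## 4 The algorithm

Let $(h,\rho)$ be in standard form and let a $\lambda$-good subspace $E$ be given. For an accuracy parameter $L\ge\max\{k,\log(\beta\lambda),C\}$ set
$$
H=C\beta\lambda L^2,\qquad\eta=\frac1{80\beta H^2},\qquad T=\lceil C\lambda L/\eta\rceil .
$$
To *weigh* a point $z\in E^\perp$, apply the second part of Lemma 3 with parameter $H$ on the fibre over $z$, and divide the result by $\bar h(z)$. The algorithm is as follows.

1. Draw $z\sim\mu$ and compute its weight $w$.
2. Repeat the following $T$ times, skipping each repetition with probability $1/2$. Draw $y\sim N(z,\eta I)$ in $E^\perp$. Draw $z'$ from the distribution proportional to $e^{-|z'-y|^2/(2\eta)}\mu(\mathrm dz')$ and compute its weight $w'$. With probability $\min\{1,w'/w\}$ replace $(z,w)$ by $(z',w')$.
3. Return a sample from $\rho$ on the fibre over $z$, using the first part of Lemma 3 with parameter $H$.

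Denote the kernel $z\mapsto z'$ by $Q$. It uses no values of $\rho$. For Gaussian $\mu$ it is the proposal of [6].

**Theorem 1.** *Let $(h,\rho)$ be in standard form, let $E$ be $\lambda$-good, and let $L$ be as above. The algorithm uses at most $(\beta\lambda L)^C$ values of $\rho$, and its output is within total variation $e^{-L}$ of $\pi_\rho$.*

*Proof.* The cost is at most $(T+2)H^C$. If $E=\mathbb R^d$, the claim is Lemma 3, so assume $E^\perp\ne\{0\}$.

*An ideal chain.* By Lemma 4 and the choice of $H$,
$$
\int_{\{\varphi>H-2\}}e^\varphi\,\mathrm d\mu\le e^{-7L}.\tag{8}
$$
Let $\psi=\min\{\varphi,H\}$, which is $\sqrt{2\beta H}$-Lipschitz. Put $Z_H=\int e^\psi\,\mathrm d\mu\in[1,e^L]$ and $p_H=e^\psi\mu/Z_H$. The density of $p_H$ is a minimum of two log-concave functions, hence log-concave. By (8) we have $p_H\le(1+e^{-7L})p$. In particular, its covariance is at most $2\lambda I$.

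If $\varphi(z)\le H$, let $R_z$ be the law of $W/\bar h(z)$, with $W$ as in Lemma 3. Otherwise let $R_z$ be the point mass at $e^H$. In both cases $R_z$ has mean $e^{\psi(z)}$ and is supported within a factor $2$ of it. The ideal chain performs steps 1 and 2 with weights drawn from $R_z$.

If $z\sim\mu$, then $z$ and $z'$ are independent and identically distributed given $y$. Hence $Q$ is reversible with respect to $\mu$, and the ideal chain is reversible with respect to
$$
\tilde p(\mathrm dz,\mathrm dw)=w\,R_z(\mathrm dw)\,\mu(\mathrm dz)/Z_H .
$$
The $z$-marginal of $\tilde p$ is $p_H$. The initial distribution is at most $2Z_H\tilde p$, and so is the distribution at every later time. Applying (F3) conditionally on $y$ gives
$$
\int Q\big(z,\{z':|\psi(z')-\psi(z)|>1\}\big)\,\mu(\mathrm dz)\le2e^{-10H}.\tag{9}
$$

*Conductance.* Let $\Gamma$ be the set of $z$ at which the integrand in (9) is at most $1/8$. Then $b:=p_H(\Gamma^c)\le16e^{-9H}$. A proposal with $|\psi(z')-\psi(z)|\le1$ is accepted with probability at least $1/(4e)$.

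Let $S$ be a set of states with $\tilde p(S)\le1/2$. Let $\mathcal F$ be the stationary flow out of $S$, which equals the flow into $S$. Let $a(z)$ be the probability that the pair $(z',w')$ proposed from $z$ lies in $S$. The first half of the proposal is Gaussian, so $a$ is Lipschitz with constant $1/(2\sqrt\eta)$. Thus $S_1=\{a\ge3/4\}$ and $S_2=\{a\le1/4\}$ have distance at least $\sqrt\eta$. Let $S_3$ be the rest of $E^\perp$.

A state in $S$ with $z\in\Gamma\setminus S_1$ leaves $S$ with probability at least $1/(64e)$. A state outside $S$ with $z\in\Gamma\setminus S_2$ enters $S$ with at least the same probability. With $\xi=64e\mathcal F+b$ we obtain
$$
p_H(S_3)\le2\xi,\qquad \min\{p_H(S_1),p_H(S_2)\}\ge\tilde p(S)-\xi .
$$
By (F2), $2\xi\ge\iota\,(\tilde p(S)-\xi)$ with $\iota=c\sqrt{\eta/\lambda}\le1$. Hence $\xi\ge\iota\tilde p(S)/3$, that is,
$$
\mathcal F\ge\frac{\iota}{192e}\Big(\tilde p(S)-\frac{3b}\iota\Big).
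$$
Since $1/\iota\le CH^{3/2}$, we have $3b/\iota\le e^{-8H}$. Apply (F5) with $s=e^{-8H}$ and $M=2e^L$. After $T$ steps, the ideal chain is within $e^{-2L}$ of $\tilde p$.

*Comparison with the algorithm.* At every time, the law of $z$ in the ideal chain is at most $2e^\psi\mu$. By (8) and (9), all its states and proposals satisfy $\varphi\le H$, except with probability at most $(T+1)(2e^{-7L}+4e^{-9H})$. At such points Lemma 3 applies, and each call can be coupled with its ideal version up to probability $e^{-H}$. We have $T+2\le e^{4L}$ and $H\ge8L$. These errors, the mixing error and the distance between $p_H$ and $p$ therefore sum to less than $e^{-L}$. ∎

It remains to find a good subspace. With subgradients, the next lemma confines the search to few dimensions.

**Lemma 7.** *Let $(h,\rho)$ be in standard form with $h(x)=e^{-|x|^2/2}$, and write $\rho=e^{-U}$. Let $E$ be $\lambda$-good, let $L\ge1$, and put*
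$$g(x)=P_{E^\perp}\big(x-\nabla U(x)\big).$$
*Let $F$ be spanned by $E$ and the values of $g$ at $\lceil C(\lambda k^2)^4L\rceil$ independent samples from $\pi_\rho$. With probability at least $1-e^{-L}$, every unit vector $v\perp F$ satisfies $\operatorname{Var}_{\pi_\rho}\langle x,v\rangle\le C$.*

*Proof.* Expectations refer to $\pi_\rho$. The density is locally Lipschitz, unimodal on lines and exponentially decaying, so we may integrate by parts against affine functions. Let $n=\dim E$.

*Size of $g$.* For $\zeta=\nabla U(x)$, convexity gives $U(x)+\langle\zeta,\zeta-x\rangle\le U(\zeta)\le|\zeta|^2/2$. With $x=u+z$ and $\chi(u,z)=|z|^2/2-U(u+z)$, this implies
$$
\tfrac12|g(x)|^2\le\langle\nabla U(x),u\rangle+\chi(u,z).
$$
The first term on the right has expectation $n$. The function $\chi(\cdot,z)$ is concave and at least $-|\cdot|^2/2$. Hence
$$
e^{\varphi(z)}=\frac{2^{-n}}{(2\pi)^{n/2}}\int_Ee^{\chi((u+y)/2,\,z)}\,\mathrm dy
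\ge\frac{2^{-n}e^{\chi(u,z)/2}}{(2\pi)^{n/2}}\int_Ee^{-|y|^2/4}\,\mathrm dy=2^{-n/2}e^{\chi(u,z)/2}.
$$
Thus $\chi\le2\varphi+n$, and Lemma 4 gives $\mathbb E|g|^2\le B:=\lceil C\lambda k^2\rceil$.

*Span of the samples.* Let $M=\mathbb E[gg^T\mathbf 1\{|g|^2\le B^3\}]$. Let $P_i$ project onto the orthogonal complement of the first $i$ sampled values $g_1,\dots,g_i$, and put $M_i=P_iMP_i$. Then
$$
\operatorname{tr}M_i-\operatorname{tr}M_{i+1}\ge B^{-3}\,g_{i+1}^TM_i\,g_{i+1}\,\mathbf 1\{|g_{i+1}|^2\le B^3\}.
$$
The conditional mean of the right side is $B^{-3}\operatorname{tr}(M_i^2)\ge B^{-3}\|M_i\|^2$. The norms $\|M_i\|$ are nonincreasing and $\operatorname{tr}M\le B$. So after $i=2B^4$ samples, $\|M_i\|\le1$ with probability at least $1/2$. Using $\lceil2L\rceil$ independent blocks of this size, with probability at least $1-e^{-L}$ we have $v^TMv\le1$ for all unit vectors $v\perp F$.

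*Variance.* Fix such a $v$. Let $Y=\langle x,v\rangle-\mathbb E\langle x,v\rangle$ and $\sigma^2=\mathbb EY^2$. Integration by parts gives $\mathbb E[Y\langle\nabla U,v\rangle]=1$, so $\sigma^2-1=\mathbb E[Y\langle g,v\rangle]$. The event $\{|g|^2\le B^3\}$ contributes at most $\sigma$. By Hölder's inequality and (F1), its complement contributes at most
$$
(\mathbb EY^4)^{1/4}\,B^{1/2}\,\Pr(|g|^2>B^3)^{1/4}\le C\sigma .
$$
Hence $\sigma^2-1\le C\sigma$, which proves the claim. ∎

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For the ladder of Lemma 6, one can find $C_0k$-good subspaces $E_j$ for all $\rho_j$, with failure probability at most $e^{-k}$, from $d\,(\beta(k+\log d))^C$ function values. For a Gaussian start, $k^C$ values and subgradients suffice.*

*Proof.* Every pair $(h,\rho_j)$ is in standard form. By Lemma 1 we may take $E_0=\{0\}$. Suppose that $E_j$ has been found. Since $\pi_{\rho_j}\le e\,\pi_{\rho_{j+1}}$, Lemma 1 shows that $E_j$ is $36e^2C_0k$-good for $\rho_{j+1}$. So Theorem 1 supplies samples from $\pi_{\rho_{j+1}}$. We first treat them as exact.

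Choose a subspace $F$ such that all variances in unit directions orthogonal to $F$ are at most $C$. With function values alone, take $F=\mathbb R^d$. With a Gaussian start and subgradients, take $F$ from Lemma 7. In that case $\rho_{j+1}$ equals $\rho$ or $\min\{\rho,e^sh\}$, so the required gradients are available almost surely.

Estimate the covariance of $P_Fx$ by (F4). Let $E_{j+1}$ be spanned by the eigenvectors for the $k$ largest eigenvalues of the estimate. If $\dim F\le k$, simply take $E_{j+1}=F$. By Lemma 5, the $k$th largest eigenvalue is at most $Ck$. Hence the true variances are at most $Ck$ on $F\cap E_{j+1}^\perp$, and then also on $E_{j+1}^\perp$. This last constant does not depend on $C_0$, so a large enough $C_0$ closes the induction.

In the first case we use at most $CJ(d+L^2)$ samples and take $L=C(k+\log(\beta d))$. In the second case we use at most $J(kL)^C$ samples and take $L$ to be a large multiple of $k$. Each sample, and each use of (F4) or Lemma 7, contributes at most $e^{-L}$ to the failure probability. The total is at most $e^{-k}$, and Theorem 1 gives the stated costs. ∎

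## 5 Main results

**Theorem 3.** *Let $\nu$ be a known $\beta$-smooth distribution on $\mathbb R^d$, let $\kappa\ge3$, and let $\delta,\varepsilon\in(0,1/2)$. There are algorithms with the following properties for every log-concave $\rho$ with $\nu\le\kappa\pi_\rho$.*

1. *A preparation with $d\,(\beta\log(\kappa d/\delta))^C$ values succeeds with probability at least $1-\delta$. After a successful preparation, independent points within total variation $\delta$ of $\pi_\rho$ cost $(\beta\log(\kappa/\delta))^C$ values each.*
2. *For $\|f\|_\infty\le1$, the quantity $A(f,\rho)$ is computed with error at most $\varepsilon$ at cost*
$$d\,(\beta\log(\kappa d/\varepsilon))^C+\varepsilon^{-2}(\beta\log(\kappa/\varepsilon))^C .$$
3. *With probability at least $3/4$, the integral $\int\rho$ is computed with relative error at most $\varepsilon$ at cost $(d+\varepsilon^{-2})(\beta\log(\kappa d/\varepsilon))^C$.*

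*Proof.* The first claim follows from Lemma 6 with $\delta/2$, Theorem 2, and Theorem 1 with $\lambda=C_0k$ and $L=C(k+\log\beta)$.

For the second claim take $\delta=\varepsilon^2/16$, and average $f$ over $n=\lceil2\varepsilon^{-2}\rceil$ independent outputs, as in the multi run method of [20]. The variance, the squared bias and a failed preparation contribute at most $1/n$, $4\delta^2$ and $4\delta$ to the mean square error. Their sum is at most $\varepsilon^2$.

For the third claim prepare with $\delta=1/20$ and use (7) with $M=\lceil CJ\varepsilon^{-2}\rceil$. With exact samples, Chebyshev's and Markov's inequalities show that, with probability at least $9/10$, the relative error is at most $\varepsilon$ and at most $CMJ$ samples are drawn. Stop at this number, and use Theorem 1 with accuracy $1/(20CMJ)$ for each sample. ∎

**Theorem 4.** *Let $\nu$ be a known nondegenerate Gaussian distribution, let $\kappa\ge3$, and let $\delta,\varepsilon\in(0,1/2)$. Let $\rho$ be log-concave with $\nu\le\kappa\pi_\rho$. Suppose that each evaluation of $\rho$ also returns a subgradient of $-\log\rho$. Then, in every dimension, $\log^C(\kappa/\delta)$ evaluations suffice to sample $\pi_\rho$ within total variation $\delta$. The second and third tasks of Theorem 3 can be solved with $\varepsilon^{-2}\log^C(\kappa/\varepsilon)$ evaluations.*

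*Proof.* Repeat the previous proof with $\beta=1$, the bound $J\le Ck^2$ and the second part of Theorem 2. For sampling, use $\delta/2$ in place of $\delta$. ∎

For the lower bounds we use Bakhvalov's method of averaging over inputs. Recall that even for a known density, $n$ values of $f$ leave an error of at least $1/(1+\sqrt n)$, see [17, 18].

**Theorem 5.** *Let $\nu$ be Gaussian or uniform on an ellipsoid. Let $d\ge2$, $\kappa\ge20\sqrt d$ and $\varepsilon\le1/3$. Every algorithm that uses only function values and has error at most $\varepsilon$, for all $\|f\|_\infty\le1$ and all log-concave $\rho$ satisfying (2), has cost at least $\max\{d/4,(\varepsilon^{-1}-1)^2\}$.*

*Proof.* Only the bound $d/4$ needs proof. By an affine change we may assume that $\nu$ is the standard Gaussian or is uniform on the unit ball $B_d$. Let $v$ be a uniformly random unit vector.

In the first case, let $\rho_v$ be the centred Gaussian density with variance $400d$ along $v$ and variance $1$ on $v^\perp$. In the second case, let $\rho_v$ be the indicator of $B_d+[-4,4]v$. In both cases (2) holds with $20\sqrt d$, and the cone
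$$D_v=\{x\ne0:\langle x,v\rangle^2\ge|x|^2/2\}$$
has probability at least $1/2$. Take $f=\pm\mathbf 1_{D_v}$ with a random sign.

Fix the randomness of an algorithm with cost $n\le d/4$, and run it on $(0,\rho_v)$. The answer at $x$ is determined by $x$ and $\langle x,v\rangle$. Orthonormalize the queries, adding a new direction whenever a query lies in the span of the previous directions. By rotation invariance, the inner products of $v$ with these $n$ vectors have the law of its first $n$ coordinates.

The squared projection of $v$ onto their span thus has mean $n/d$. By Markov's inequality, with probability at least $1/2$ no query lies in $D_v$. On this event the algorithm gives the same output for both signs of $f$. Its average squared error is therefore at least $1/8>\varepsilon^2$. ∎

**Theorem 6.** *For every $d$ and $\varepsilon\le1/100$ there is a polytope $G\subset\mathbb R^d$ with the following property. Suppose an algorithm knows $G$ and has error at most $\varepsilon$ for all $\|f\|_\infty\le1$ and all $\rho=\mathbf 1_K$, where $K\supset G$ is a convex body with $\operatorname{vol}(K)\le3\operatorname{vol}(G)$. Then its cost is at least $c\,d\,\varepsilon^{-2}/\log^2(1/\varepsilon)$. This remains true if the oracle supplies a separating hyperplane of its choice at each point outside $K$.*

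*Proof.* Let $b=\lceil\log_2\varepsilon^{-2}\rceil$ and $m=\lfloor d/b\rfloor$. If $m<b$, the bound $(\varepsilon^{-1}-1)^2$ suffices. So let $m\ge b$.

*The bodies.* Consider the cross-polytope
$$P=\{x\in\mathbb R^b:\langle s,x\rangle\le1\text{ for all }s\in\{\pm1\}^b\}.$$
Let $G$ be the product of $m$ copies of $P$ and a cube in the remaining coordinates. Call $s$ even or odd according to its number of minus signs.

Suppose that $x$ satisfies all odd inequalities and violates the one for an even $s$. The $b$ neighbours of $s$ give $s_ix_i\ge(\langle s,x\rangle-1)/2>0$ for all $i$. Hence $x$ violates no other inequality. These points form a simplex over the facet $s$, with apex $s/(b-2)$. Its volume is $\alpha\operatorname{vol}(P)$, where $\alpha=2^{1-b}/(b-2)$. Deleting any set of even inequalities thus adds exactly the corresponding disjoint simplices to $P$.

There are $N=m2^{b-1}$ pairs $(i,s)$ of a factor and an even inequality. Put $\theta=(b-2)/(2m)\le1/2$ and $\gamma=48\varepsilon<1/2$. Then $\alpha\theta N=1/2$ and $\theta N\ge\varepsilon^{-2}$.

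Given a hidden sign $\omega$, label the pairs independently. The label is $0$ with probability $1-\theta$, and $\pm1$ with probability $\theta(1\pm\omega\gamma)/2$. Obtain $K$ from $G$ by deleting all inequalities with nonzero label. At a point of $K$ that violates exactly one inequality of $G$, let $f$ be the label of that inequality. Elsewhere let $f=0$.

If $n_i$ inequalities are deleted in factor $i$ and $S$ is the sum of all labels, then
$$
\frac{\operatorname{vol}(K)}{\operatorname{vol}(G)}=\prod_i(1+\alpha n_i),\qquad A(f,\mathbf 1_K)=\frac{\alpha S}{\prod_i(1+\alpha n_i)} .
$$
By Chebyshev's inequality, with probability at least $0.99$ we have $\sum_in_i\le2\theta N$ and $\omega S\ge\gamma\theta N/2$. Then the volume ratio is at most $e$, and $\omega A\ge\gamma/(4e)>4\varepsilon$. So, for either value of $\omega$, the output of the algorithm has sign $\omega$ with probability at least $0.9$.

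*Information per query.* Let the cost be $n$, and stop the algorithm after $n$ queries on inadmissible inputs too. A query that violates an odd inequality or a cube inequality is answered without any label. For any other query, inspect the labels of the violated pairs in a fixed order, until the first zero or the end of the list. This determines $\rho$, $f$ and, outside $K$, a separating hyperplane. The expected number of newly inspected labels is at most $1/(1-\theta)\le2$.

The relative entropy between the two laws of one label is $\theta\gamma\log\frac{1+\gamma}{1-\gamma}\le3\theta\gamma^2$. By the chain rule, the relative entropy between the two laws of the transcript is at most $6n\theta\gamma^2$. Their total variation distance is at least $0.8$, so Pinsker's inequality gives $6n\theta\gamma^2\ge1$. Hence $n\ge c\,m/(b\varepsilon^2)$, which is the claim. ∎

We do not know whether $d\,\varepsilon^{-2}$ values, up to polylogarithmic factors, suffice for every known convex body $G$.

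*The posterior density revisited.* In the example of Section 3, the covariance of $\pi_\rho$ is at most $I$ by the Brascamp–Lieb inequality. In the coordinates $(I+A)^{1/2}x$, in which the start is isotropic, it is at most $I+A$. At most $\log\kappa$ eigenvalues of $I+A$ exceed $e^2$, so their eigenvectors span a known $e^2$-good subspace. The search in Theorem 2 can be skipped. By Theorem 1, $\varepsilon^{-2}\log^C(\kappa/\varepsilon)$ function values suffice in every dimension, without derivatives.
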